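# Collision-Free State Containment of Controllable Nonlinear Agents Requires Feedback Linearizability

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper determines which nonlinear agents can be contained by maneuvering leaders. The agents are identical, smooth and control-affine, have fewer inputs than states, and satisfy a controllability condition. A follower with bounded input must bring its full state to the convex hull of two nearby leaders while asymptotically staying away from both. The hull may be the ordinary one or the geodesic hull of any Riemannian metric or torsion-free connection. A necessary and sufficient condition for feasibility is obtained. When it fails, a lower bound on the containment error holds even for followers that know the leaders' future motion. The condition forces the agents to be feedback linearizable near every state. Near an equilibrium with controllable linearization, feasibility for some hull is equivalent to feedback linearizability. For the ordinary hull on $\mathbf R^n$, the condition holds exactly when the dynamics are affine apart from terms in the input channels. When the condition holds, a distributed continuous controller makes the error arbitrarily small on every directed graph in which each follower is reachable from a leader, provided that the leaders stay close together in a compact part of a linearizing chart and the followers start near them.

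## 1 Introduction

Containment control is the basic coordination problem for a multi-agent system with several leaders. The leaders mark out a moving safe region, namely their convex hull, and the followers are to enter it using local information [1]. This goal differs from tracking because the region has room in it. A follower whose state merges with that of a leader does lie in the hull, but it has only solved a single-leader problem.

The subject has developed by enlarging the class of agents. Single and double integrators are treated in [1]–[4], rigid bodies and fully actuated Lagrangian systems in [5], [6], and general linear agents with unforced leaders in [7]. Li, Duan, Ren and Feng [8] allow the leaders to have unknown bounded inputs. For stabilizable linear agents and an undirected follower subgraph, they obtain zero state containment error with a discontinuous controller and arbitrarily small error with a continuous one. Recent work covers output containment of heterogeneous linear followers on directed graphs with undisclosed leader dynamics [9]. In all these papers the followers are linear, apart from terms that enter through the input channels. It is natural to ask whether this restriction comes from the methods or from the problem. Tracking has no such restriction, since a copy of a leader can always repeat the leader's motion.

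In this paper, we show that for state containment the restriction comes from the problem. We consider identical control-affine agents with fewer inputs than states, under a controllability assumption. We ask only that, for two nearby periodic leaders that never meet, some follower trajectory with bounded input converge to the segment between them and stay away from its ends. The follower may know the future and may slide along the segment. Since straight lines have no special status for a nonlinear system, the segments may be the geodesics of any smooth torsion-free connection.

In this setting the paper makes three contributions. First, it proves a dichotomy. Either the geodesics can be reparametrized so that interpolating two nearby trajectories always gives a trajectory, or there are leaders at an arbitrarily small distance of order $r$ for which every follower satisfies
$$(1+\text{input bound})\times(\text{containment error})\ \ge\ \kappa r\times(\text{distance to the nearer leader}),$$
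with $\kappa>0$ independent of $r$. Second, it identifies the agents for which the first alternative occurs. They are locally feedback linearizable, whatever the hull. For the ordinary hull they are exactly the agents that become linear under feedback and a fractional-linear change of coordinates. The linear model of [8] is therefore the most general one, up to these transformations. Third, in the first alternative, a continuous distributed controller is given for directed graphs and any number of leaders. This last result is local for curved hulls.

Several earlier ideas are related. Feedback linearizability was characterized by involutivity conditions in [10], [11], and we derive those conditions from containment. Feasibility of prescribed formation constraints for kinematic agents is studied in [12]. A link between linearizability and symmetries that fix an equilibrium is established in [13]. Interpolating toward a resting leader with a constant weight would be such a symmetry, but here the weight may depend arbitrarily on the entire motion and containment may be approximate. Geodesics between trajectories also underlie control contraction metrics [14], where they serve to track a single reference.

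Section 2 collects the preliminaries. Section 3 formulates the problem and proves the dichotomy. Section 4 classifies the agents, and Section 5 designs the controller. Section 6 gives examples and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notations

Smooth means $C^\infty$. The Euclidean norm is $\|\cdot\|$ and the Kronecker product is $\otimes$. The first two derivatives of a vector field $X$ are $DX$ and $D^2X$. We write $\partial_X$ for the directional derivative, $L_X$ for the Lie derivative, and $\mathrm{ad}_XY=[X,Y]=DY\,X-DX\,Y$. The symbol $\oint$ denotes a time integral over one period.

### 2.2 Graph Theory

Consider a directed graph with followers $\mathcal F=\{1,\dots,M\}$ and leaders $\mathcal R=\{M+1,\dots,N\}$. Put $a_{ij}=1$ if agent $i$ receives the state of agent $j\ne i$, and $a_{ij}=0$ otherwise. Leaders receive nothing. The Laplacian has diagonal entries $\sum_ja_{ij}$ and off-diagonal entries $-a_{ij}$. Its first $M$ rows are written $[\mathcal L_1\ \ \mathcal L_2]$, with $\mathcal L_1$ square.

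**Lemma 1** ([5], [15]). If each follower is reachable from a leader, then $\mathcal L_1$ is a nonsingular M-matrix, and some diagonal $G>0$ satisfies $G\mathcal L_1+\mathcal L_1^TG\ge2I$. The matrix $[b_{ij}]_{i\in\mathcal F,j\in\mathcal R}=-\mathcal L_1^{-1}\mathcal L_2$ is nonnegative with unit row sums, and $b_{ij}>0$ if follower $i$ is reachable from leader $j$.

### 2.3 Connections and Convex Hulls

The following facts are standard [16], [17]. A *connection* on an open set $\mathcal X\subseteq\mathbf R^n$ will always be smooth and torsion-free. Thus $\nabla_YZ=DZ\,Y+\Gamma(Y,Z)$, where $\Gamma$ is a smooth field of symmetric bilinear maps. Its geodesics solve $\sigma''+\Gamma(\sigma',\sigma')=0$.

Two sufficiently close points $x,y$ of a compact set are joined by a unique short geodesic $\sigma(s)=\exp_x(s\log_xy)$, $0\le s\le1$. Its image is the *segment* between them. With $\xi=y-x$,
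$$\sigma(s)=x+s\xi+\tfrac12s(1-s)\Gamma(\xi,\xi)+O(\|\xi\|^3),\tag{1}$$
where the remainder is smooth. A set is convex if it contains the segments between its points, and small Euclidean balls are convex. The *hull* of a group of nearby points is the smallest closed convex set containing them. The choice $\Gamma=0$ gives the ordinary convex hull.

For a smooth one-form $\omega$, the connection
$$\nabla^\omega_YZ=\nabla_YZ-\omega(Y)Z-\omega(Z)Y\tag{2}$$
has the same geodesics up to parametrization, and hence the same hulls.

The curvature is $R(Y,Z)=\nabla_Y\nabla_Z-\nabla_Z\nabla_Y-\nabla_{[Y,Z]}$. The Lie derivative of $\nabla$ is the symmetric tensor
$$\begin{aligned}(L_X\nabla)(Y,Z)&=[X,\nabla_YZ]-\nabla_{[X,Y]}Z-\nabla_Y[X,Z]\\&=\nabla_Y\nabla_ZX-\nabla_{\nabla_YZ}X+R(X,Y)Z,\end{aligned}\tag{3}$$
and it satisfies
$$(L_XR)(Y,Z)W=(\nabla_YL_X\nabla)(Z,W)-(\nabla_ZL_X\nabla)(Y,W).\tag{4}$$

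## 3 Problem Formulation and a Feasibility Criterion

Every agent obeys
$$\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathbf R^p,\tag{5}$$
where $\mathcal X\subseteq\mathbf R^n$ is open, $f$ and $g=[g_1,\dots,g_p]$ are smooth, and $g$ has rank $p$ everywhere. We take $1\le p<n$, since for $p=n$ every Lipschitz curve can be followed. Let $\mathcal D(x)=\operatorname{Im}g(x)$. A *trajectory* is a locally Lipschitz curve with $\dot x-f(x)\in\mathcal D(x)$ almost everywhere.

The leaders' inputs lie in $\mathcal U=\{u:\|u\|<\gamma\}$, where $\gamma>0$ may be small. A *maneuver* is a trajectory on a compact interval whose input is piecewise smooth and stays in a compact subset of $\mathcal U$. Write $X=f+gu$, with $u$ held fixed in all spatial derivatives. A *variation* along a maneuver is a solution $(v,w)$, with $w$ piecewise smooth, of
$$\dot v=DX(x)v+g(x)w.\tag{6}$$
The maneuver is *nonsingular* if (6) is controllable on its time interval.

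**Assumption 1**. Any state in $\mathcal X$ can be steered to any other by a maneuver. Every neighborhood of a state contains a nonsingular maneuver starting at that state.

**Remark 1**. Suppose that $f(x_0)=0$ and $(Df(x_0),g(x_0))$ is controllable. Then Assumption 1 holds on arbitrarily small neighborhoods of $x_0$, for every $\gamma$. Indeed, take a small ball about $x_0$ on which the fields $\mathrm{ad}_f^kg_j$ span $\mathbf R^n$. All zero-input maneuvers in it are nonsingular. By local controllability [18], the states that can be reached from $x_0$ and steered back within the ball form an open neighborhood of $x_0$. This neighborhood satisfies Assumption 1.

Fix a connection $\nabla$. For two leaders $x,x'$ and a follower $z$ with input $u_z$, all defined on $[0,\infty)$, define the containment error, the clearance and the input bound by
$$\begin{aligned}\varepsilon&=\limsup_{t\to\infty}\operatorname{dist}(z,\text{segment between }x\text{ and }x'),\\ \Delta&=\liminf_{t\to\infty}\min\{\|z-x\|,\|z-x'\|\},\qquad c=\operatorname*{ess\,limsup}_{t\to\infty}\|u_z\|.\end{aligned}$$
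Periodic leaders will mean periodic extensions of closed maneuvers with a common period.

**Definition 1**. Collision-free containment is *feasible* for $\nabla$ if each compact $K\subset\mathcal X$ has an $r>0$ with the following property. For any two periodic leaders in $K$ with $0<\|x(t)-x'(t)\|\le r$ for all $t$, some follower trajectory has $\varepsilon=0$, $\Delta>0$ and $c<\infty$.

The definition imposes neither causality nor an initial state. Its failure therefore rules out every controller, on every graph.

**Definition 2**. A connection is *compatible* with (5) if $\nabla g_j$, $L_{g_j}\nabla$ $(j=1,\dots,p)$ and $L_f\nabla$ all take their values in $\mathcal D$.

Equivalently, the expression
$$Q(x,u,v,w)=(L_X\nabla)(v,v)+2\sum_jw_j\nabla_vg_j\tag{7}$$
lies in $\mathcal D(x)$ for all $x,v,w$ and all $u\in\mathcal U$. Expanding (3) and using (6) shows that, along a variation,
$$Q=D^2X(v,v)+2\sum_jw_jDg_j\,v+\frac d{dt}\Gamma(v,v)-DX\,\Gamma(v,v).\tag{8}$$
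For a compatible connection $\mathcal D$ is parallel, so (3) and (4) give
$$R(g_j,Y)Z\in\mathcal D,\qquad(L_fR)(Y,Z)W\in\mathcal D\qquad\text{for all }Y,Z,W.\tag{9}$$

**Lemma 2**. Let $\nabla$ be compatible. Let $s\mapsto\sigma(t,s)$, $0\le s\le1$, be geodesics whose initial data are differentiable at a given time $t$, and put $J=\partial_t\sigma-f(\sigma)$. Then $J\in\mathcal D$ for all $s$ in each of the following cases:

i) $J\in\mathcal D$ at $s=0$ and $s=1$, and the geodesic is sufficiently short (uniformly on compact sets);

ii) $J\in\mathcal D$ and $\nabla_sJ\in\mathcal D$ at $s=0$.

**Proof.** The field $\partial_t\sigma$ satisfies the Jacobi equation. Hence, by (3),
$$\nabla_s^2J+R(J,\partial_s\sigma)\partial_s\sigma=-(L_f\nabla)(\partial_s\sigma,\partial_s\sigma)\in\mathcal D.$$
Since $\mathcal D$ is parallel and (9) holds, this equation passes to the quotient by $\mathcal D$. In a parallel frame, the class $\bar J$ satisfies $\bar J''=C(s)\bar J$ with $C=O(\|\partial_s\sigma\|^2)$. Zero initial data give $\bar J=0$. Zero boundary values give $\max\|\bar J\|\le\frac18\max\|C\|\max\|\bar J\|$, so $\bar J=0$ for a short geodesic. ∎

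For the converse we need a supply of periodic leaders. A *loop* is a closed maneuver, extended periodically, with two designated nonoverlapping nonsingular pieces. By Assumption 1, any maneuver can be completed to a loop by appending such pieces and a return path. Periodic variations have the period $T$ of the loop. A variation is *transversal* if $v(t)\notin\mathcal D(x(t))$ for all $t$.

**Lemma 3**. Along any loop $(x,u)$ the following hold.

i) There is a transversal periodic variation. If $p\le n-2$, every periodic variation is a uniform limit of transversal ones whose inputs differ from its own only on the designated pieces.

ii) For every periodic variation there are periodic leaders $(x^r,u^r)$, smooth in the small parameter $r$, with $x^r=x+rv+O(r^2)$ and $u^r=u+rw+O(r^2)$.

**Proof.** i) Let $p\le n-2$. Any solution of (6) with $w=0$ outside one designated piece can be made periodic by a choice of $w$ on that piece. Using both pieces, we obtain periodic variations $v_1,\dots,v_{2n}$ whose values span $\mathbf R^n$ at every time. For fixed $t$, the vectors $a\in\mathbf R^{2n}$ with $v(t)+\sum_ka_kv_k(t)\in\mathcal D(x(t))$ form an affine subspace of codimension at least two. These subspaces form a Lipschitz family in $t$, so their union has measure zero. Take $a\to0$ outside the union.

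Let $p=n-1$. Choose a nowhere vanishing one-form $\theta$ with kernel $\mathcal D$, a vector field $Y$ with $\theta(Y)=1$, and put $\theta_1=L_X\theta$. A continuous piecewise smooth $v$ solves (6) for some $w$ exactly when
$$\frac d{dt}\theta(v)=\theta_1(v).\tag{10}$$
On a nonsingular piece, $\theta_1$ cannot vanish identically on $\mathcal D$, since (10) would then preserve $\theta(v)=0$. Hence some smooth periodic $\chi(t)\in\mathbf R^p$ satisfies $\oint\theta_1(Y+g\chi)=0$. Then
$$v=\exp\Big(\int_0^t\theta_1(Y+g\chi)\Big)(Y+g\chi)$$
is periodic and transversal, and satisfies (10).

ii) Start at $x(0)+rv(0)$ and apply the input $u+rw+\sum_{k=1}^na_kw_k$, where the $w_k$ steer (6) from zero to a basis at time $T$. At $(r,a)=0$, the difference between the final and initial states has zero derivative in $r$ and invertible derivative in $a$. The implicit function theorem closes the trajectory with a smooth $a(r)=O(r^2)$. ∎

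The next lemma is the main estimate. The follower can absorb part of the nonlinearity by sliding along the segment, but any net slide per period eventually carries it into a leader.

**Lemma 4**. Let $(v,w)$ be a transversal periodic variation along a loop, and let $x^r$ be as in Lemma 3. Suppose that, along a sequence $r\to0^+$, the leaders $x,x^r$ have followers with finite $c,\varepsilon$, positive $\Delta$, and
$$(1+c)\varepsilon=o(r\Delta).\tag{11}$$
Then there is a piecewise continuous periodic function $\alpha$ such that, away from the jumps of $u$ and $w$,
$$Q-\alpha v\in\mathcal D,\qquad\text{and}\qquad\oint\alpha=0.\tag{12}$$

**Proof.** Increase $c,\varepsilon$ and decrease $\Delta$ slightly, preserving (11), and discard finitely many periods. We may then assume that these three bounds hold for $t\ge0$. All estimates below are uniform in $t$. Since $\Delta\le\varepsilon+O(r)$, (11) gives $\Delta=O(r)$ and $\varepsilon=o(r^2)$.

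Let $\sigma(t,s)$ be the geodesic from $x(t)$ to $x^r(t)$, extended to $-1\le s\le2$. Put $\bar u=(1-s)u+su^r$ and $E=\partial_t\sigma-f(\sigma)-g(\sigma)\bar u$. By (1), (8) and Taylor's formula, $E=\frac12s(1-s)r^2Q+O(r^3)$. Moreover, $E$ is smooth in $(s,r)$ and vanishes at $s=0$ and $s=1$. Therefore
$$E=\tfrac12s(1-s)r^2\,(Q+O(r)),\qquad\partial_s\sigma=r(v+O(r)).\tag{13}$$

Let $\Pi(y)$ be the orthogonal projection onto $\mathcal D(y)^\perp$, and set
$$\varphi=\frac{\Pi(x)v}{\|\Pi(x)v\|^2},\qquad\alpha=\varphi^TQ.$$
The function $s\mapsto\varphi^T\Pi(z)(z-\sigma(t,s))$ has derivative $-r(1+O(r))$. It is $O(\varepsilon)$ at the parameter $s_0\in[0,1]$ of a point of the segment nearest to $z$. It thus has a unique zero $\lambda(t)=s_0+O(\varepsilon/r)$, which is Lipschitz in $t$. Put $e=z-\sigma(t,\lambda)$. Then
$$e=O(\varepsilon),\qquad\varphi^T\Pi(z)e=0.\tag{14}$$
The clearance bound and $\varepsilon=o(\Delta)$ give $\min\{\lambda,1-\lambda\}\ge\Delta/(Cr)$ for a constant $C$. Consequently, the function $m=\frac12r^2\lambda(1-\lambda)$ satisfies $(1+c)\varepsilon=o(m)$.

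Since $\Pi(z)g(z)=0$, we have $\Pi(z)\dot z=\Pi(z)(f(z)+g(z)\bar u)$. Also $\dot z=O(1+c)$. Evaluating (13) at $s=\lambda$, we get, almost everywhere,
$$\begin{aligned}\frac d{dt}[\Pi(z)e]&=-\Pi(z)(E+\dot\lambda\,\partial_s\sigma)+O((1+c)\varepsilon)\\&=-m\,(\Pi(x)Q+o(1))-r\dot\lambda\,(\Pi(x)v+o(1)).\end{aligned}\tag{15}$$
Multiply by $\varphi^T$. By (14), the left side becomes $-\dot\varphi^T\Pi(z)e=o(m)$. It follows that
$$r\dot\lambda=-m(\alpha+o(1)),\qquad\frac d{dt}\ln\frac\lambda{1-\lambda}=-\frac r2(\alpha+o(1)).\tag{16}$$
For each fixed $r$ the logarithm is bounded on $[0,\infty)$. The mean of $\alpha$ is therefore $o(1)$. It does not depend on $r$, so it is zero.

Finally, (16) gives $\dot m/m=O(r)$. By (14)–(16), the function $h=\Pi(z)e/m$ satisfies
$$h=o(1),\qquad\dot h=-\Pi(x)(Q-\alpha v)+o(1).$$
Integrate over any subinterval of $[0,T]$ and let $r\to0$. This gives $\Pi(x)(Q-\alpha v)=0$ at all points of continuity. ∎

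**Theorem 1**. Suppose that Assumption 1 holds, and let $\nabla$ be any connection on $\mathcal X$. Exactly one of the following is true.

(a) The connection $\nabla^\omega$ is compatible with (5) for some smooth one-form $\omega$.

(b) There are $\kappa,r_0>0$ and periodic leaders $x$ and $x^r$, $0<r\le r_0$, with $\kappa r\le\|x^r(t)-x(t)\|\le r/\kappa$ for all $t$, such that every follower trajectory with $c<\infty$ satisfies
$$(1+c)\,\varepsilon\ge\kappa\,r\,\Delta.\tag{17}$$

Collision-free containment is feasible for $\nabla$ if and only if (a) holds.

**Proof.** If (a) holds, Lemma 2 i) shows that the $\nabla^\omega$-midpoint of two nearby leaders is a trajectory. For periodic leaders that never meet it has $\varepsilon=0$, $\Delta>0$ and $c<\infty$, so containment is feasible. If (b) holds, containment is not feasible. It remains to derive (a) when (b) fails. In that case the hypothesis of Lemma 4 holds for every transversal periodic variation along every loop, and so does (12).

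*Step 1.* We claim that there is a smooth function $\alpha(x,u,v,w)$, linear in $(v,w)$, such that
$$Q-\alpha v\in\mathcal D\qquad\text{for all }x,v,w\text{ and all }u\in\mathcal U.\tag{18}$$
It suffices to prove existence at each $(x,u)$. Indeed, the coefficients of $\alpha$ then solve an injective linear system with smooth data, so they are unique and smooth. Consider two cases.

i) $p\le n-2$. Given $(x_0,u_0,v_0,w_0)$, take a short maneuver through $x_0$ with constant input $u_0$, and a variation through $v_0$ with constant input $w_0$. Complete them to a loop and a periodic variation. Lemma 3 i), (12) and a passage to the limit show that $\Pi Q$ and $\Pi v$ are linearly dependent at the given point. Thus their components $q_i$ and $\rho_i$ in a basis of $\mathcal D(x_0)^\perp$ satisfy $q_i\rho_j=q_j\rho_i$ as polynomials in $(v,w)$. The $\rho_i$ are at least two independent linear forms, and the $q_i$ are quadratic forms. Hence $q_i=\alpha\rho_i$ for a single linear form $\alpha$.

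ii) $p=n-1$. With $\theta,\theta_1$ as in (10), put $\rho=\theta(v)$ and $q=\theta(Q)$. We must show that $q$ vanishes whenever $\rho$ does. The pairs $(x,u)$ at which $\theta$ and $\theta_1$ are independent are dense. Otherwise, as $\theta_1$ is affine in $u$, it would vanish on $\mathcal D$ for all $u$ over an open set of states, and that set would contain no nonsingular maneuver. By continuity it suffices to treat such a pair.

Take a loop through this pair, with constant input on an open interval $I$ on which independence persists. Take the periodic variation constructed in Lemma 3 i), which has $\rho>0$ and is smooth on $I$. Complete $\theta(v),\theta_1(v)$ to linear coordinates of $v$, smooth in $t\in I$, by adding $\zeta\in\mathbf R^{n-2}$. By (10), variations on $I$ correspond to arbitrary functions $\rho,\zeta$. Here $v$ is linear in $(\rho,\dot\rho,\zeta)$, and $w$ is linear in these and $(\ddot\rho,\dot\zeta)$. As (7) has no term quadratic in $w$,
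$$q=\rho\,l+\ddot\rho\,\mu_0+\dot\zeta^T\mu_1+\mu_2.$$
Here $l$ is a linear form, $\mu_0,\mu_1$ are linear in $(\dot\rho,\zeta)$, and $\mu_2$ is quadratic in $(\dot\rho,\zeta)$. All coefficients are smooth in $t$.

By (12), $\oint q/\rho=0$, and this remains true after any small smooth perturbation of $\rho,\zeta$ supported in $I$. The Euler–Lagrange expressions of $q/\rho$ therefore vanish on an open set of jets at each $t\in I$. They are polynomials in $\rho^{-1}$ and the remaining jet variables, so all their coefficients vanish.

In the equation for $\rho$, the coefficient of $\rho^{-3}$ is $2\mu_0\dot\rho^2$, so $\mu_0=0$. In the equation for $\zeta$, the coefficient of $\rho^{-2}$ is $\mu_1\dot\rho$, so $\mu_1=0$. The coefficient of $\rho^{-1}$ in that equation is then $\partial\mu_2/\partial\zeta$, so $\mu_2=\mu(t)\dot\rho^2$. Finally, the coefficient of $\rho^{-2}$ in the equation for $\rho$ is now $\mu\dot\rho^2$, so $\mu=0$. Thus $q=\rho l$, which proves (18).

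*Step 2.* For this $\alpha$, we have $\oint\alpha=0$ for every periodic variation along every loop. For transversal variations this is (12). The general case follows by linearity, since adding a small multiple of any variation preserves transversality.

Regard a maneuver together with a variation as a path in $\mathcal X\times\mathbf R^n$. By Assumption 1, any point of this space can be joined to any other by a path with two nonsingular pieces. Two paths with the same endpoints can thus be closed by the same return path, so they have the same integral of $\alpha$. Hence there is a function $\psi(x,v)$ whose increment along every path is $\int\alpha\,dt$. Since $\alpha$ vanishes along zero variations, we may take $\psi(x,0)=0$ for all $x$.

To compute $\psi(x_0,v_0)$, take a nonsingular maneuver from $x_0$ and the minimum-energy input $w$ that steers $v_0$ to zero. Then $\psi(x_0,v_0)=-\int\alpha\,dt$, which is linear in $v_0$. It is also smooth in $x_0$, because the same input $u$ gives nonsingular maneuvers from nearby states. Thus $\psi=2\omega(v)$ for a smooth one-form $\omega$, and $\alpha=2\frac d{dt}\omega(v)$ along every variation.

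*Step 3.* Passing to $\nabla^\omega$ replaces $\Gamma(v,v)$ by $\Gamma(v,v)-2\omega(v)v$. By (6) and (8), it replaces $Q$ by
$$Q-\alpha v-2\omega(v)\,gw,$$
which lies in $\mathcal D$ by (18). Therefore $\nabla^\omega$ is compatible. ∎

**Remark 2**. The proof shows that the leaders in (b) can be taken from Lemma 3 ii). For these leaders the follower $z=x^{r/2}$ has $c<\gamma$, clearance of order $r$, and $\varepsilon=O(r^2)$. The order in (17) is thus attained. Some dependence on $c$ is unavoidable, since a driftless bracket-generating system can approximate any curve using large inputs [20]. Additional leaders do not remove the obstruction, as they may travel with these two.

**Remark 3**. Closed trajectories with controllable linearization are borrowed from the return method [18]. Step 2 follows the construction of a storage function for a lossless system [19].

## 4 Agents That Admit Containment

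### 4.1 General Hulls

The agent is *feedback linearizable* on an open set if coordinates $z=\Phi(x)$ and an invertible feedback $\nu=\beta_0(x)+\beta(x)u$ bring (5) to the form
$$\dot z=Az+B\nu,\qquad(A,B)\text{ controllable}.\tag{19}$$
Let $\mathcal D_k=\operatorname{span}\{\mathrm{ad}_f^ig_j:0\le i\le k,\ 1\le j\le p\}$. By [10], [11], the agent is feedback linearizable near a point if and only if, near that point, all $\mathcal D_k$ have constant rank and are involutive, and $\mathcal D_{n-1}=\mathbf R^n$. The point need not be mapped to the origin.

**Theorem 2**. Suppose that Assumption 1 holds and that collision-free containment is feasible for some connection $\nabla$. Then the agent is feedback linearizable near every point of $\mathcal X$. If, in addition, $f(x_0)=0$ and $\exp_{x_0}$ maps a star-shaped open neighborhood of zero diffeomorphically onto $\mathcal X$, then the agent is feedback linearizable on all of $\mathcal X$.

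Conversely, if the agent is feedback linearizable on $\mathcal X$, then collision-free containment is feasible for some connection.

**Proof.** By Theorem 1, some $\tilde\nabla=\nabla^\omega$ is compatible. Let $\mathcal M_k$ be the set of combinations of the generators of $\mathcal D_k$ with smooth coefficients. We claim that $\tilde\nabla_Y\mathcal M_k\subseteq\mathcal M_k$ for every vector field $Y$. For $k=0$ this is part of compatibility. If it holds for $k$ and $Z\in\mathcal M_k$, then (3) gives
$$\tilde\nabla_Y[f,Z]=[f,\tilde\nabla_YZ]-\tilde\nabla_{[f,Y]}Z-(L_f\tilde\nabla)(Y,Z)\in\mathcal M_{k+1},$$
which proves it for $k+1$.

Along any curve, the matrix $F$ of generators of $\mathcal D_k$, written in a parallel frame, therefore satisfies a linear equation $\dot F=FC(t)$. Its column space is constant. Since $\mathcal X$ is connected, $\mathcal D_k$ is parallel and has constant rank. It is involutive because $[Y,Z]=\tilde\nabla_YZ-\tilde\nabla_ZY$.

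The sequence $\mathcal D_k$ becomes stationary by $k=n-1$. Thus $\mathcal D_{n-1}$ contains $\mathcal D$ and is invariant under $f$ and all $g_j$, so every variation starting at zero stays in it. The existence of a nonsingular maneuver gives $\mathcal D_{n-1}=\mathbf R^n$. This proves local linearizability.

For the global statement, consider $\sigma(s)=\exp_{x_0}(sv)$. Its affine parameter for $\tilde\nabla$ is
$$\tau_v(s)=\int_0^s\exp\Big(-2\int_0^{s'}\omega(\sigma')\Big)ds'.$$
The smooth map $v\mapsto\tau_v(1)v$ preserves rays and has positive derivative along them. It is therefore a diffeomorphism onto a star-shaped open set $\mathcal Z$. Hence the exponential map $\Psi$ of $\tilde\nabla$ at $x_0$ is a diffeomorphism from $\mathcal Z$ onto $\mathcal X$.

Put $A=Df(x_0)$ and $B=g(x_0)$. This pair is controllable because $\mathcal D_{n-1}(x_0)=\mathbf R^n$. For a smooth solution $z(t)$ of (19) in $\mathcal Z$, apply Lemma 2 ii) to the geodesics $\Psi(sz(t))$. At $s=0$ we have $J=0$ and $\tilde\nabla_sJ=\dot z-Az\in\mathcal D(x_0)$. So $D\Psi(z)$ maps $Az+\operatorname{Im}B$ into $f+\mathcal D$, and onto it by dimension. Thus $\Phi=\Psi^{-1}$ linearizes the agent.

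For the converse, take the connection whose geodesics are affinely parametrized lines in the coordinates $z$. The average of two solutions of (19) is again a solution. ∎

**Corollary 1**. Let $f(x_0)=0$ and let $(Df(x_0),g(x_0))$ be controllable. Collision-free containment is feasible for some connection on some neighborhood of $x_0$ if and only if the agent is feedback linearizable near $x_0$.

**Proof.** Feasibility passes to smaller open sets, since finitely many periods of a follower trajectory may be discarded. Now use Remark 1 and Theorem 2. ∎

### 4.2 The Ordinary Convex Hull

If the hull is prescribed to be the ordinary one, the dynamics can be listed explicitly.

**Theorem 3**. Suppose that Assumption 1 holds, and fix $x_0\in\mathcal X$. Collision-free containment is feasible for the ordinary convex hull if and only if there is an affine function $\ell$, positive on $\mathcal X$, such that in the coordinates $z=(x-x_0)/\ell(x)$ the agent has the form
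$$\dot z=Az+a_0+B\big(\beta_0(z)+\beta(z)u\big),\tag{20}$$
with $A,a_0,B$ constant, $\beta_0,\beta$ smooth, and $\beta$ invertible. In particular, if $\mathcal X=\mathbf R^n$, it is feasible if and only if the agent has the form (20) in its original coordinates.

**Proof.** Here $\Gamma=0$. Suppose that containment is feasible. Let $\nabla^\omega$ be compatible, and let $R$ be its curvature. Define the tensors
$$S(Y,Z)=(\partial_Y\omega)(Z)+\omega(Y)\omega(Z),\qquad H(Y,Z)=2S(Y,Z)-S(Z,Y).$$
Applying (2) to constant vector fields gives
$$R(Y,Z)Z=H(Z,Z)Y-H(Y,Z)Z.\tag{21}$$
The same identity holds with $R,H$ replaced by $L_fR,L_fH$.

Take $Y\in\mathcal D_0$ and $Z\notin\mathcal D_0$. By (9) and (21), $H(Y,Z)=0$. Such $Z$ are dense, so $H(\mathcal D_0,\cdot)=0$. Now suppose that $H(\mathcal D_k,\cdot)=0$ and $\mathcal D_k\ne\mathbf R^n$. By (9), $L_fR$ takes values in $\mathcal D_k$, so the same argument gives $(L_fH)(\mathcal D_k,\cdot)=0$. For a section $Y$ of $\mathcal D_k$ and any $Z$,
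$$0=(L_fH)(Y,Z)=\partial_f\big(H(Y,Z)\big)-H([f,Y],Z)-H(Y,[f,Z])=-H([f,Y],Z).$$
Thus $H(\mathcal D_{k+1},\cdot)=0$. Since $\mathcal D_{n-1}=\mathbf R^n$, we get $H=0$. Then $S=0$, because $3S(Y,Z)=2H(Y,Z)+H(Z,Y)$.

Regard $\omega_x$ as a row vector and put $\Lambda(x)=(\omega_x,\,1-\omega_xx)\in\mathbf R^{n+1}$. The equation $S=0$ gives $\partial_Y\Lambda=-\omega(Y)\Lambda$. As $\mathcal X$ is connected, $\Lambda(x)=\Lambda(x_0)/\ell(x)$ for a positive function $\ell$. Pairing with the vector $(x,1)$ shows that $\ell(x)=1+\omega_{x_0}(x-x_0)$. Hence $\ell$ is affine and $\omega=d\ell/\ell$.

The map $z=(x-x_0)/\ell(x)$ is a diffeomorphism onto its image. It turns the geodesic equation $x''=2\omega(x')x'$ into $z''=0$, so $\nabla^\omega$ is the ordinary derivative in these coordinates. Compatibility now says that $\mathcal D$ is a constant subspace $\operatorname{Im}B$ and that the second derivative of the drift takes values in it. This is (20).

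Conversely, (20) implies that $\nabla^\omega$ with $\omega=d\ell/\ell$ is compatible, and Theorem 1 applies. The last assertion holds because a positive affine function on $\mathbf R^n$ is constant. ∎

**Remark 4**. If the follower had to occupy a fixed convex combination of the leaders, the form (20) in the original coordinates would follow from Jensen's functional equation. Theorem 3 shows that time-varying weights, even chosen with knowledge of the future, add only the denominator $\ell$.

## 5 Continuous Distributed Containment Controllers

Feasibility concerns one follower with complete information. We now show that it also yields a causal distributed design, in which no follower knows the leaders' inputs.

**Assumption 2**. Every follower is reachable from some leader by a directed path.

Suppose that Assumption 1 holds and containment is feasible. By Theorem 2 we can work in a linearizing chart $\mathcal Z$, where the agents obey (19). Let $\log$ refer to a compatible connection $\nabla^\omega$ from Theorem 1, expressed in this chart. Choose $P>0$ with $AP+PA^T-2BB^T<0$, which is possible by controllability. Each follower uses its own state and those of its neighbors to form
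$$e_i=-\sum_{j=1}^Na_{ij}\log_{z_i}z_j,\qquad\nu_i=-c_1B^TP^{-1}e_i,\qquad i\in\mathcal F.\tag{22}$$
The gain matrix is that of [8], and sums of logarithms are used for consensus on manifolds in [21]. Let $\mathcal H(t)$ be the hull of the leaders and $\varrho(t)$ the largest distance between two of them.

**Theorem 4**. Suppose that Assumptions 1 and 2 hold and that collision-free containment is feasible for $\nabla$. For every compact $K\subset\mathcal Z$ there are $r_0,c_0,C>0$ with the following property. Let the leaders have measurable inputs in $\mathcal U$ and stay in $K$ with $\varrho(t)\le r_0$. Let the followers start within $r_0$ of a leader, and let $c_1\ge c_0$. Then the solution under (22) exists for all $t\ge0$, and for all large $t$ and all $i\in\mathcal F$,
$$\operatorname{dist}(z_i,\mathcal H)\le\frac C{\sqrt{c_1}},\qquad\|u_i\|\le C,\qquad\Big\|z_i-\sum_{j\in\mathcal R}b_{ij}z_j\Big\|\le C\Big(\varrho^2+\frac1{\sqrt{c_1}}\Big).\tag{23}$$
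If $\mathcal Z=\mathbf R^n$ and $\log_{z_i}z_j=z_j-z_i$, the restrictions involving $r_0$ can be dropped.

**Proof.** We first work on a time interval on which all agents lie within a small distance $\delta$ of leader $N$. The constants $C$ below do not depend on $\delta$ or $c_1$. Let $e,\nu,z_f$ stack the followers' variables, and let $z_l$ stack the leaders' states.

By Lemma 2 i), the geodesic $\sigma$ from $z_i$ to $z_j$ satisfies $\partial_t\sigma-A\sigma\in\operatorname{Im}B$ for all $s$. Differentiating at $s=0$ shows that $\xi=\log_{z_i}z_j$ satisfies $\dot\xi-A\xi\in\operatorname{Im}B$. On the other hand, (1) gives
$$\dot\xi-A\xi=B(\nu_j-\nu_i)+O(\delta)(1+\|\nu_i\|+\|\nu_j\|).$$
Since $B$ has full column rank and the leaders' inputs are bounded,
$$\dot e=(I\otimes A)e+(I\otimes B)\big[(\mathcal L_1\otimes I)\nu+\eta\big],\qquad\|\eta\|\le C+C\delta\|\nu\|.\tag{24}$$
Put $y=(I\otimes B^TP^{-1})e$, so that $\nu=-c_1y$. Consider
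$$V_1=e^T(G\otimes P^{-1})e,\qquad V_2=y^T\big(G\otimes(B^TP^{-1}B)^{-1}\big)y.$$
The choice of $P$ gives $P^{-1}A+A^TP^{-1}\le-\varsigma P^{-1}+2P^{-1}BB^TP^{-1}$ for some $\varsigma>0$. For small $\delta$ and large $c_1$, Lemma 1 and (24) yield
$$\begin{aligned}\dot V_1&\le-\varsigma V_1-c_1\|y\|^2+C\|y\|\le-\varsigma V_1+C/c_1,\\ \dot V_2&\le-c_1\|y\|^2+C(1+\|e\|)\|y\|.\end{aligned}\tag{25}$$

Next we relate $e$ to the hull. Freeze the leaders and regard $e$ as a function of $z_f$ on the product of the $\delta$-balls about $z_N$. Its derivative is $\mathcal L_1\otimes I+O(\delta)$. For small $\delta$, therefore,
$$(z_f-z_f')^T(G\otimes I)\big(e(z_f)-e(z_f')\big)\ge\tfrac12\|z_f-z_f'\|^2.\tag{26}$$
The vector field $-e(z_f)$ is a sum of fields, each of which moves one follower along a segment toward a neighbor. The forward flow of each summand preserves the compact set $\mathcal H^M$. By the Lie–Trotter product formula, so does the flow of $-e$. By (26) this flow is a contraction in the $G$-weighted norm, so it has an equilibrium $z_f^*\in\mathcal H^M$. Using (26) again and then (1), we get
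$$\|z_f-z_f^*\|\le C\|e\|,\qquad(\mathcal L_1\otimes I)z_f^*+(\mathcal L_2\otimes I)z_l=O(\varrho^2).\tag{27}$$

The hull lies in the closed ball of radius $\varrho$ about $z_N$, and $\|e(0)\|\le Cr_0$. By (25) and (27), every agent stays within $C(r_0+c_0^{-1/2})$ of $z_N$. Choose $r_0,c_0$ so that this is less than $\delta/2$. The estimates then continue for all time. By (25), eventually $\|e\|\le Cc_1^{-1/2}$ and $\|y\|\le C/c_1$. Together with (27), this proves (23).

In the last case of the theorem, all $O(\delta)$ and $O(\varrho^2)$ terms vanish and the estimates hold globally. ∎

**Remark 5**. Suppose that there are two leaders, that both have paths to follower $i$, and that their distance is small and bounded away from zero. By (23) and Lemma 1, the error tends to zero as $c_1\to\infty$, while $c$ stays bounded and $\Delta$ stays bounded away from zero. This is the performance that (17) forbids in case (b). The obstruction of Theorem 1 thus applies to continuous controllers with arbitrarily small residual error as well as to exact containment. Transient collisions and collisions among followers are not addressed here.

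## 6 Examples

The following examples are worked out analytically. The components of the state are denoted by $y_1,y_2,\dots$.

**Example 1**. Let $\dot y_1=y_2+y_1^2$ and $\dot y_2=u$, with leaders at rest at $(\pm r,-r^2)$. A follower converging to the straight segment between them has $\dot y_1=y_1^2-r^2+o(1)$, so it cannot stay away from both ends. Ordinary collision-free containment thus fails even for this strict-feedback system. It is feasible for the hull that is straight in the coordinates $(y_1,\,y_2+y_1^2)$.

**Example 2**. Let $\dot y_1=y_1y_2$ and $\dot y_2=u$ on $\{y_1>0\}$. Assumption 1 holds, since $(\ln y_1,y_2)$ is a double integrator. The ordinary midpoint of two trajectories is in general not a trajectory. However, the derivative of $1/y_1$ is $-y_2/y_1$, so Theorem 3 applies with $\ell=y_1$. The follower stays on the straight segment by giving each leader a weight proportional to that leader's value of $1/y_1$. Hence $\omega$ and $\ell$ cannot be omitted from Theorems 1 and 3.

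**Example 3**. Consider the unicycle $\dot y=(u_1\cos y_3,\ u_1\sin y_3,\ u_2)$ on $\mathbf R^3$. It is controllable with small inputs, and straight motion at nonzero speed is nonsingular, so Assumption 1 holds. Its distribution $\mathcal D$ is not involutive. By Theorems 1 and 2, case (b) holds for every connection. No choice of metric permits collision-free containment of the full pose.

**Example 4**. The normalized ball and beam system $\dot y=(y_2,\ y_1y_4^2-\sin y_3,\ y_4,\ u)$ has a controllable linearization at the origin. The bracket $[g,[f,g]]=(0,-2y_1,0,0)$ lies outside $\mathcal D_1$ whenever $y_1\ne0$. By Corollary 1, collision-free containment is infeasible on every neighborhood of the origin, for every connection and every $\gamma>0$, although it is feasible for the linearized model.

## 7 Conclusion

For identical control-affine agents with fewer inputs than states that satisfy Assumption 1, we have found the exact condition for collision-free state containment in the hull of a given connection. The condition forces local feedback linearizability. For the ordinary hull, it leaves only linear agents, up to feedback and fractional-linear coordinates. When it fails, every follower obeys the bound (17) for suitable periodic leaders. When it holds, a continuous distributed controller gives arbitrarily small error on directed graphs, under the local hypotheses of Theorem 4. These results concern the full state. The corresponding classification for output containment, in particular for agents that are not right invertible, is left open.
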